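# Lower Bounds for Bundle Methods with Occasionally Exact Linearizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Lagrangian relaxation, a subproblem solver that is stopped early returns a valid cutting plane of unknown inaccuracy. Emiel and Sagastizábal proved convergence of a bundle method for such oracles when the inaccuracy vanishes. We ask what any deterministic method can guarantee if, instead, only $q$ of its $T$ oracle calls are exact, and an adversary decides which ones without disclosing them. For Lipschitz convex functions on a ball of fixed dimension $N\ge3$, we show that the best possible error is
$$q^{-(N+1)/(N-1)}\exp\big(-\Theta(q^2/T)\big),$$
up to factors depending only on $N$. The lower bound is proved with polyhedral functions. Thus $q$ unidentified exact answers are worth about $q^2/T$ identified ones, and the error is only polynomially small when $q\le\sqrt T$. We also treat the case where the $q$ good answers are merely accurate within $\eta$. If $q\ge\eta^{-2}$ and $T\ge4q/\sqrt\eta$, the best possible error is then of order $\sqrt\eta$, rather than $\eta$, in every dimension.

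**Keywords:** Non-smooth optimization, Bundle methods, Inexact oracles, Oracle complexity

## 1 Introduction

We consider the problem
$$f^{opt}:=\min_{x\in B}f(x),\tag{1}$$
where $B$ is the Euclidean unit ball of $\mathbb R^N$ and $f$ is convex and Lipschitz. The function is known through an oracle whose linearizations lie below $f$ but need not touch it at the evaluation point.

Emiel and Sagastizábal [1] use such oracles to analyze bundle methods that skip expensive evaluations. Building on Kiwiel [2], they let the inaccuracy be unknown and vary from call to call. Their error bound [1, (27)] involves the upper limit of the inaccuracies along the serious points, and their exact convergence results [1, Propositions 4 and 5] assume that the inaccuracies tend to zero. Yet a time-limited subproblem solver, one of the oracles proposed in [1, Section 4], may behave quite differently. It finds the optimum on some calls, without proving it, and misses by a wide margin on others. One would like a guarantee that depends on the good calls only. We determine how far the results of [1] can be improved in this direction, by any deterministic method.

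Later work on inexact bundle methods is unified in [3]. The schemes that tolerate arbitrarily poor linearizations rely on additional information. In [4] the method prescribes the accuracy of selected calls. In [5] uncontrolled linearizations come from a coarse oracle, used alongside a fine one. In [6] the oracles also deliver upper estimates.

Complexity bounds for uncontrolled errors are stated in terms of their sum; see [7, Remark 2.4] and [8]. The closest to our setting is that of Paes Leme, Podimata and Schneider [8], whose oracle includes ours. It gives an error $O\big((\sum_tE_t+N\log T)/T\big)$ for inaccuracies $E_t$, which need not tend to zero when half of the answers are poor. Searching with one-sided lies goes back to Rivest et al. [9] for comparison queries. To our knowledge, no minimax rate in terms of the number of unidentified good answers was known for (1).

Section 2 defines the setting and states the two theorems. The hard oracle for exact answers is built in Section 3, and Section 4 gives a method with the matching rate. Section 5 deals with answers that are accurate but not exact.

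## 2 Motivation: subproblems solved without a certificate

A dual function has the form $f(x)=\max_{\pi\in\mathcal P}\{\alpha_\pi+\langle g_\pi,x\rangle\}$. Every feasible $\pi$ gives an affine minorant of $f$, and this minorant is exact at $x$ if $\pi$ happens to solve the subproblem. We model this as follows.

Let $\mathcal F$ be the class of convex 1-Lipschitz functions on $B$ with $0\le f^{opt}\le1$. At call $t$, the method chooses $x_t\in B$ and receives an affine function $a_t$ such that
$$a_t\le f\ \text{ on }B,\qquad|\nabla a_t|\le1.$$
The answer may depend on earlier calls. Its *inaccuracy* $E_t:=f(x_t)-a_t(x_t)\ge0$ is not revealed. In the notation of [1], $E_t$ is the error $E^f$, and $E^g=0$. The answer is *exact* if $E_t=0$.

A method is a deterministic rule that knows $N,T,q,\eta$, makes $T$ calls, and outputs $z\in B$. No limit is placed on its memory or computations. Define
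$$\mathcal E_N(T,q,\eta):=\inf_{\text{methods}}\ \sup\,\{f(z)-f^{opt}\},$$
where the supremum runs over all $f\in\mathcal F$ and all runs in which $E_t\le\eta$ for at least $q$ indices $t$.

Throughout, $c$ and $C$ denote positive constants that depend only on $N$ and may change from line to line. We set $\gamma:=(N+1)/(N-1)$ for $N\ge3$, and $\gamma:=4$ for $N=2$.

**Theorem 1.** *For $N\ge2$ and all integers $1\le q\le T$,*
$$c\,q^{-\gamma}\,e^{-Cq^2/T}\ \le\ \mathcal E_N(T,q,0)\ \le\ C\,q^{-\frac{N+1}{N-1}}\,e^{-cq^2/T}.$$
*The lower bound holds already for polyhedral functions and oracles that always return one of the affine functions defining $f$.*

For comparison, suppose the oracle identifies its exact answers. The method can then repeat each query until the answer is exact, and the center of gravity method [10] reaches error $Ce^{-cq}$ whatever $T$ is. Without this one bit per call, Theorem 1 has two consequences.

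- If a fixed fraction $\rho$ of the answers is exact, the number of calls needed for error $\epsilon\to0$ is of order $\rho^{-2}\log(1/\epsilon)$. Identified answers require only $O(\rho^{-1}\log(1/\epsilon))$ calls.
- If $T\ge q^2$ and $N\ge3$, the number of exact answers that is necessary and sufficient is of order $\epsilon^{-(N-1)/(N+1)}$. Identified answers require only $O(\log(1/\epsilon))$.

**Theorem 2.** *Let $N\ge1$, $0<\eta\le1$ and $T\ge4q\ge4$. Then*
$$\frac1{96}\min\Big\{\frac{\eta T}{q},\sqrt\eta\Big\}\ \le\ \mathcal E_N(T,q,\eta)\ \le\ 6\Big(\eta+\frac5{\sqrt q}\Big)^{1/2}.$$
*In particular, $\sqrt\eta/96\le\mathcal E_N(T,q,\eta)\le15\sqrt\eta$ if $q\ge\eta^{-2}$ and $T\ge4q/\sqrt\eta$.*

So an error bound that is linear in the inaccuracy, like those of [1, 2], cannot hold uniformly in $T$ with the $q$-th smallest inaccuracy in place of the largest, however large $q$ is.

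## 3 Building a hard oracle

The oracle uses nearly flat inexact cuts to draw the method into a small cap of the ball. If the method enters the cap, it receives one exact answer, which removes that cap and says little else. If it hesitates, the answers it collects meanwhile can be declared exact, and the oracle moves to a cap that is smaller by only a constant factor. Removing caps one at a time is the idea of Nemirovski's example for Kelley's method [11, Section 3.3.2]. Here the oracle must steer an arbitrary method, and each steering cut raises the model. We therefore visit the caps in an order that keeps the total rise small.

### 3.1 A forest of caps

**Lemma 1.** *For $N\ge2$ and $n\ge2$ there exist $r\in(0,1/4]$, $A>0$, unit vectors $u_1,\dots,u_n$ and numbers $0\le s_1\le\dots\le s_n\le A$ such that*
$$|u_j-u_l|\ge4r,\quad|u_j-u_l|^2\le s_l-s_j\quad(j<l),\qquad\frac{r^4}{A+2}\ge c\,n^{-\gamma}.$$

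*Proof.* Let $d=N-1$. Take $n$ points of a regular grid in $[0,1]^d$ with mesh at least $n^{-1/d}/2$. Map them to the sphere by
$$y\mapsto\Big(\frac{y}{2\sqrt d},\ \sqrt{1-\frac{|y|^2}{4d}}\Big).$$
This map is Lipschitz, and the images are at least $4r$ apart, with $r:=n^{-1/d}/(16\sqrt d)$.

There is a surjection $[0,1]\to[0,1]^d$ that is Hölder continuous with exponent $1/d$, namely a Peano curve [12], or the identity if $d=1$. Choose a preimage of each grid point, and number the points so that the preimages satisfy $t_1<\dots<t_n$. Then $|u_j-u_l|^d\le C(t_l-t_j)$ for $j<l$.

Since $4r\le|u_j-u_l|\le2$, we obtain $|u_j-u_l|^2\le A(t_l-t_j)$, with $A=Cr^{2-d}$ if $d\ge2$ and $A=C$ if $d=1$. Take $s_j=At_j$. The ratio $r^4/(A+2)$ is at least $cr^{d+2}$ in the first case and $cr^4$ in the second. □

Fix an integer $k\ge1$ and attach a complete binary tree of depth $k$ to each index $j=1,\dots,n$. The children of a node $v$ are $v0$ and $v1$. Nodes are ordered depth-first: the trees come in the order $1,\dots,n$, each node precedes its descendants, and the subtree of $v0$ precedes that of $v1$. Two distinct nodes are *unrelated* if neither descends from the other.

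Put $\sigma:=10^{-2k}r^2/(2A+4)$. For a node $v$ of depth $i$, let
$$r_v:=10^{-i}r,\qquad\sigma_v:=10^{-i}\sigma,\qquad h_v:=\sigma_vr_v^2.$$
Each node has a unit vector $u_v$ and a level $\lambda_v$. Root $j$ has the vector $u_j$ and the level $\lambda_j:=2\sigma s_j$. For children, set
$$u_{v0}:=u_v,\qquad\lambda_{v0}:=\lambda_v+h_v/4,\qquad\lambda_{v1}:=\lambda_v+h_v/2,$$
and let $u_{v1}$ be any unit vector at distance $0.4\,r_v$ from $u_v$.

Consider the affine function $D_v(x):=2-2\langle u_v,x\rangle$. For $x\in B$, the number $\sqrt{D_v(x)}$ is the distance in $\mathbb R^{N+1}$ between $(u_v,0)$ and $(x,\sqrt{1-|x|^2})$. Hence
$$\big|\sqrt{D_v}-\sqrt{D_w}\big|\le|u_v-u_w|\le\sqrt{D_v}+\sqrt{D_w}\quad\text{on }B.\tag{2}$$
Define the caps
$$S_v:=\{x\in B:D_v(x)<r_v^2\},\qquad S_v^+:=\{x\in B:D_v(x)<4r_v^2\}.$$
By (2), $S_w^+\subset S_v$ when $w$ is a child of $v$. Also by (2), the caps $S^+$ of two siblings, or of two roots, are disjoint. Therefore
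$$S_w^+\subset S_v\ \text{ if $w$ descends from $v$},\qquad S_v^+\cap S_w^+=\emptyset\ \text{ if $v,w$ are unrelated}.\tag{3}$$

### 3.2 Tilts and walls

Each node carries two affine functions of slope at most 1, a *tilt* and a *wall*:
$$b_v:=\lambda_v+\sigma_vD_v,\qquad W_v:=2r_v^2-D_v/2.$$
The wall satisfies
$$W_v>\tfrac32r_v^2\ \text{ on }S_v,\qquad W_v\le0\ \text{ on }B\setminus S_v^+.\tag{4}$$
We also use $\bar b_v:=\max\{b_v,\lambda_v+h_v\}$, which equals $b_v$ on $B\setminus S_v$.

**Lemma 2.** *The following hold.*

1. *If $w$ descends from $v$, then $\bar b_w\le\bar b_v$ on $B$.*
2. *For every $v$, $0\le b_v\le\bar b_v\le10^{-2k}r^2$ on $B$.*
3. *If $v$ precedes $w$, then $b_v\le\lambda_w$ on $S_w$.*

*Proof.* For item 1 it suffices to consider a child $w$. By (2), $D_w\le2D_v+0.32\,r_v^2$, so
$$b_w\le\lambda_v+0.532\,h_v+0.2\,\sigma_vD_v\le\lambda_v+\max\{h_v,\sigma_vD_v\}=\bar b_v.$$
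Moreover $\lambda_w+h_w\le\lambda_v+0.501\,h_v\le\bar b_v$.

For a root, $\bar b_j\le2\sigma A+4\sigma=10^{-2k}r^2$. Item 2 now follows from item 1.

For item 3, recall that levels increase and caps shrink along a branch. Suppose first that $v$ is an ancestor of $w$. We may then assume that $w$ is a child of $v$. On $S_w$, (2) gives $D_v\le r_v^2/4$, so $b_v\le\lambda_v+h_v/4\le\lambda_w$.

Otherwise, $v$ and $w$ lie in the subtrees of two siblings or two roots, $v'$ and $w'$, with $v'$ first. Let $L:=|u_{v'}-u_{w'}|\ge4r_{w'}$. On $S_{w'}$ we have $D_{v'}\le(L+r_{w'})^2\le2L^2$. Also $r_{v'}^2\le2L^2$. By item 1,
$$b_v\le\bar b_{v'}\le\lambda_{v'}+2\sigma_{v'}L^2\quad\text{on }S_{w'}\supset S_w.$$
For roots, the right-hand side is at most $\lambda_{w'}$ by Lemma 1. For siblings with parent $o$, we have $2\sigma_{v'}L^2=0.032\,h_o\le h_o/4=\lambda_{w'}-\lambda_{v'}$. In both cases $b_v\le\lambda_{w'}\le\lambda_w$ on $S_w$. □

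### 3.3 The oracle

Suppose for now that $T\ge3q$. Take
$$n=q+1,\qquad p=\lfloor T/(3q)\rfloor,\qquad k=\lceil q/p\rceil\le\min\{q,\,1+6q^2/T\}.$$
The oracle keeps a *current node* $w$, initially root 1. Its function $\Phi$ is the maximum of the tilts of all nodes that have been current, including $w$, and of the walls added so far. It answers a query $x$ as follows.

1. **Hit:** If $x\in S_w$, add the wall $W_w$ and return it. Move to the first node after the subtree of $w$.
2. **Miss:** If $x\notin S_w$, return a piece of $\Phi$ that is active at $x$. If this is the $p$-th miss at $w$, move to $w0$.
3. **Freezing:** As soon as there have been $q$ hits, or the current node has depth $k$, stop changing $w$ and $\Phi$. Answer all remaining calls with active pieces of $\Phi$.

Every tree that the oracle leaves contains a hit. As there are $q+1$ trees, the move in Step 1 is always possible.

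The oracle freezes within $T$ calls. Indeed, suppose it has not frozen. The current node and its ancestors number at most $k$. The other visited nodes form binary trees in which every inner node has two children and every leaf was hit, so there are fewer than $2q$ of them. Each node takes at most $p$ calls. Hence fewer than $p(2q+k)\le3pq\le T$ calls have been made.

**Proposition 1.** *The lower bound of Theorem 1 holds.*

*Proof.* Run any method against this oracle. Let $z$ be its output, and let $w$ and $\Phi$ be the final node and function. Define
$$b^-:=\lambda_w+h_w-\sigma_wD_w,\qquad f_0:=\Phi,\qquad f_1:=\max\{\Phi,b^-\}.$$
Every answer is one of the affine functions defining $f_0$ and $f_1$. Note that $b^-\le\bar b_w$ on $B$.

*No output is good for both functions.* The nodes that were hit are unrelated to each other and to $w$. By (3), (4) and Lemma 2(3), $\Phi=b_w$ on $S_w$. Since $\Phi\ge b_w$ everywhere, $f_0^{opt}=\lambda_w$, attained at $u_w$. Likewise $f_1\ge(b_w+b^-)/2=\lambda_w+h_w/2$, with equality at the point $(1-r_w^2/4)u_w\in S_w$. So both functions belong to $\mathcal F$, and
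$$\big(f_0(z)-f_0^{opt}\big)+\big(f_1(z)-f_1^{opt}\big)\ge b_w(z)+b^-(z)-2\lambda_w-\frac{h_w}2=\frac{h_w}2.\tag{5}$$

*At least $q$ answers are exact for both functions.* Consider a hit at a node $v$, with query $x\in S_v$. By (4) and Lemma 2(2), $W_v(x)$ exceeds every tilt and $b^-$ at $x$. By (3) and (4), the other added walls are nonpositive at $x$. So every hit is exact.

Next consider a miss at an ancestor $v\neq w$ of $w$, with query $x\notin S_v$. The answer has value at least $b_v(x)=\bar b_v(x)\ge0$ at $x$. The pieces added later are $b^-$ and tilts and walls of descendants of $v$. By Lemma 2(1), these tilts and $b^-$ are at most $\bar b_v(x)$ at $x$. By (3) and (4), these walls are nonpositive at $x$. So this answer is exact as well.

When the oracle freezes, either there have been $q$ hits, or $w$ has $k$ such ancestors, which account for $kp\ge q$ misses. The same run is therefore admissible for both $f_0$ and $f_1$. By (5) and Lemma 1, the error for one of them is at least
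$$\frac{h_w}4\ \ge\ \frac{10^{-5k}\,r^4}{8A+16}\ \ge\ c\,q^{-\gamma}e^{-Cq^2/T}.\tag{6}$$

It remains to treat $T<3q$. Keep $n=q+1$, take $k=T\le9q^2/T$, and use no walls. On each query $x$, the oracle first moves to a child of the current node whose cap $S$ does not contain $x$. Such a child exists by (3). It then returns a piece of $\Phi$ active at $x$. The argument for misses shows that all $T$ answers are exact for $f_0$ and $f_1$, and (5) and (6) hold as before. □

**Remark.** The methods of [1] are unconstrained, and the lower bound extends to that setting. Each piece $a=\alpha+\langle g,\cdot\rangle$ used above has $|\alpha|\le1$. With $\theta(x):=\max\{1,|x|\}$, let
$$\tilde a(x):=\theta\,a(x/\theta)+2(\theta-1)=a(x)+(\alpha+2)(\theta-1).$$
This function is convex and 4-Lipschitz on $\mathbb R^N$. For $f=f_0$ or $f_1$, the maximum of the $\tilde a$ is $F(x)=\theta f(x/\theta)+2(\theta-1)$. It is coercive, equals $f$ on $B$, and satisfies $F(x)\ge f(x/\theta)$. A query $x\in\mathbb R^N$ is answered by obtaining $a$ at $x/\theta$ and linearizing $\tilde a$ at $x$, which preserves exactness. So the lower bound of Theorem 1 also holds for coercive 4-Lipschitz functions with minimizers in $B$, with queries allowed anywhere.

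## 4 A cutting-plane method with the matching rate

Oracle values cannot be trusted as upper bounds, so the method below has no descent test. It repeats a query $p$ times before provisionally accepting its value, and withdraws that acceptance if the model later contradicts it. Exponential densities with a decreasing temperature are used in [13], centroids of log-concave densities in [8], and backtracking on contradiction is standard in noisy search [14].

### 4.1 The method

For a convex model $\Phi$ with minimum $\ell$ on $B$, and for $\tau>0$, let
$$Z(\Phi,\tau):=\frac1{\operatorname{vol}B}\int_Be^{-(\Phi-\ell)/\tau}\,dx\le1.$$
Let $\nu_{\Phi,\tau}$ be the probability measure on $B$ with density proportional to $e^{-\Phi/\tau}$.

**Algorithm 1.** *(cutting-plane method with provisional upper bounds)*

1. **Initialization:** Choose $\tau\in(0,1]$ and integers $k\ge0$, $p\ge1$. Put $\tau_i=2^{-i}\tau$ and $\epsilon_i=7N\tau_i$. Set $\Phi\equiv0$, $\ell=0$, and the scale $i=0$.
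2. **New candidate:** Let $x$ be the barycenter of $\nu_{\Phi,\tau_i}$.
3. **Oracle:** Call the oracle at $x$ and receive $a$.
4. **Cut step:** If $a(x)>\ell+\epsilon_i$, replace $\Phi$ by $\max\{\Phi,a\}$ and $\ell$ by the new minimum. While $i\ge1$ and $\ell>U_{i-1}$, decrease $i$ by one. Go to 2.
5. **Refinement:** Otherwise the answer is called *quiet*. If $i<k$ and this is the $p$-th quiet answer since Step 2, set $U_i=\ell+\epsilon_i$, increase $i$ by one, and go to 2. In all other cases go to 3.

After $T$ calls the method outputs the current $x$. Throughout the run, $\Phi\le f$, and $\ell\le f^{opt}$ is nondecreasing.

### 4.2 Convergence analysis

We use the log-concave form of Grünbaum's inequality [15, Lemma 5.12]: under a log-concave probability density, every closed half-space containing the barycenter has mass at least $1/e$.

**Lemma 3.** *Let $\Phi$ be convex and 1-Lipschitz on $B$ with minimum $\ell$, let $\tau\in(0,1]$, and let $x$ be the barycenter of $\nu_{\Phi,\tau}$.*

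1. *$Z(\Phi,\tau)\le Z(\Phi,s\tau)\le s^NZ(\Phi,\tau)$ for $s\ge1$. Also $Z(\Phi,\tau)\ge e^{-2}\tau^N$.*
2. *$\Phi(x)\le\ell+N\tau$.*
3. *If $a$ is affine and $a(x)>\ell+7N\tau$, then $\int_Be^{-\max\{\Phi,a\}/\tau}\le e^{-1/8}\int_Be^{-\Phi/\tau}$.*

*Proof.* Monotonicity in $\tau$ is clear. Let $x^*$ minimize $\Phi$. The map $y\mapsto x^*+(y-x^*)/s$ sends $B$ into $B$, has Jacobian $s^{-N}$, and divides $\Phi-\ell$ by at least $s$. This gives $Z(\Phi,\tau)\ge s^{-N}Z(\Phi,s\tau)$. Taking $s=1/\tau$ and using $\Phi-\ell\le2$ completes item 1.

Differentiating $\log Z(\Phi,s\tau)-\log Z(\Phi,\tau)\le N\log s$ at $s=1$ shows that the mean of $\Phi-\ell$ under $\nu_{\Phi,\tau}$ is at most $N\tau$. Jensen's inequality gives item 2.

By Grünbaum's and Markov's inequalities, the set where $a\ge a(x)$ and $\Phi\le\ell+6N\tau$ has mass at least $1/e-1/6>0.2$. On this set $a-\Phi\ge\tau$. So the integral is multiplied by at most $1-0.2(1-1/e)<e^{-1/8}$. □

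We bound separately the exact cut steps made while the model is far below $f^{opt}$, and all cut steps made afterwards.

#### 4.2.1 Cuts made while the model is low

The next lemma adapts Dudley's packing argument for convex bodies [16].

**Lemma 4.** *Let $N\ge2$, $\Delta>0$, $\lambda\in\mathbb R$. Let $a_1,\dots,a_m$ be affine minorants of $f$ on $B$ with slope at most 1, and let $x_1,\dots,x_m\in B$ satisfy*
$$a_j(x_j)=f(x_j)\ge\lambda+\Delta\quad\text{for all }j,\qquad a_j(x_l)\le\lambda\quad\text{for }j<l.$$
*Then $m\le1+C\Delta^{-(N-1)/2}$.*

*Proof.* Put $g_j=\nabla a_j$ and $\beta_j=f(x_j)-\lambda\ge\Delta$. For $j<l$, the hypothesis and $a_l(x_j)\le f(x_j)$ give
$$\langle g_j,x_j-x_l\rangle\ge\beta_j,\qquad\langle g_l,x_l-x_j\rangle\ge\beta_l-\beta_j.\tag{7}$$
In particular $\beta_j\le2|g_j|$ for $j<m$. Split the indices $j<m$ into classes
$$H\le\beta_j<\tfrac98H,\qquad G/2<|g_j|\le G,$$
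where $H\in\{\Delta,\frac98\Delta,(\frac98)^2\Delta,\dots\}$ and $G\in\{1,\frac12,\frac14,\dots\}$.

Fix a nonempty class. Put $\delta:=H/G\le2$, $\omega_j:=g_j/|g_j|$ and $y_j:=x_j+\omega_j$. For $j<l$ in the class, (7) yields
$$\langle\omega_j,x_j-x_l\rangle\ge\delta,\qquad\langle\omega_l,x_l-x_j\rangle\ge-\delta/4.$$
Consequently
$$|y_j-y_l|^2\ge4\langle\omega_j-\omega_l,x_j-x_l\rangle\ge3\delta.$$
Let $K\subset B$ be the convex hull of the points $x_j$ of the class. We have $\langle\omega_j,x-x_j\rangle\le\delta/4$ for $x\in K$, and hence $1-\delta/4\le\operatorname{dist}(y_j,K)\le1$.

The balls of radius $\varrho:=\sqrt\delta/4$ around the $y_j$ are thus disjoint. They lie in the shell
$$0<1-\delta/4-\varrho\le\operatorname{dist}(\cdot,K)\le1+\varrho,$$
whose thickness is at most $4\varrho$. Each level surface of $\operatorname{dist}(\cdot,K)$ in this shell bounds a convex subset of $3B$, so its area is at most that of $\partial(3B)$. By the coarea formula the shell has volume at most $C\varrho$. The class therefore has at most $C\varrho^{1-N}=C(G/H)^{(N-1)/2}$ members. Summing the geometric series in $G$ and $H$ finishes the proof. □

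#### 4.2.2 Cuts made once the model is high

**Lemma 5.** *For every $\Delta>0$, the number $M$ of cut steps of Algorithm 1 that start with $\ell\ge f^{opt}-2\Delta$ satisfies*
$$M\le C\big(1+\log(1/\tau)+k+T/p+\Delta/\tau\big).$$

*Proof.* Let $R\le T/p$ be the number of refinements in the whole run. We follow $V:=\log Z(\Phi,\tau_i)$ from the first moment at which $\ell\ge f^{opt}-2\Delta$. By Lemma 3(1), $N\log\tau_k-2\le V\le0$, and refinements do not increase $V$.

Consider a cut step that changes $(\ell,i)$ to $(\ell',i')$, where $i'\le i$. By Lemma 3(1) and 3(3), the change in $V$ is at most
$$\frac{\ell'-\ell}{\tau_{i'}}+\begin{cases}-1/8&\text{if }i'=i,\\ N(i-i')\log2&\text{if }i'<i.\end{cases}$$
The decrements $i-i'$ sum to at most $R$. In particular, at least $M-R$ of the $M$ steps have $i'=i$.

It remains to sum the terms $(\ell'-\ell)/\tau_{i'}$. Steps with $i'=0$ contribute at most $2\Delta/\tau$ in total. Charge a step with $i'\ge1$ to the refinement that set the current value of $U_{i'-1}$. At that refinement the model minimum was $U_{i'-1}-\epsilon_{i'-1}$, and after the step it is at most $U_{i'-1}$. So the steps charged to one refinement contribute at most $\epsilon_{i'-1}/\tau_{i'}=14N$. Altogether,
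$$\frac{M-R}8\le2+N\log\frac1{\tau_k}+NR\log2+14NR+\frac{2\Delta}\tau.\qquad\square$$

#### 4.2.3 Counting the exact answers

**Proposition 2.** *With suitable $\tau,k,p$, Algorithm 1 attains the upper bound of Theorem 1.*

*Proof.* Suppose an answer at scale $i$ is both exact and quiet. Then $f(x)\le\ell+\epsilon_i$, so further answers at $x$ are quiet as long as the scale remains $i$.

- If $i=k$, the method stays at $x$ until the end, and its error is at most $\epsilon_k$.
- If $i<k$ and the run lasts long enough, a refinement follows with $U_i\ge f(x)\ge f^{opt}$. The test $\ell>U_i$ never holds afterwards, so the scale never returns to $i$.

Hence at most $kp$ answers at scales below $k$ are exact and quiet.

Now put $\Delta:=N\tau^{2/(N+1)}\ge N\tau$. Consider the exact cut steps that start with $\ell<f^{opt}-2\Delta$. At each of them $\Phi(x)\le f^{opt}-\Delta$, by Lemma 3(2), and $\Phi$ contains the cuts of all earlier such steps. Lemma 4 with $\lambda=f^{opt}-\Delta$ bounds their number by $C\tau^{-(N-1)/(N+1)}$. Lemma 5 bounds the number of cut steps that start with $\ell\ge f^{opt}-2\Delta$.

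Thus, unless the error is at most $\epsilon_k$, the number of exact answers is at most
$$kp+C_1\big(\tau^{-(N-1)/(N+1)}+k+T/p\big),\tag{8}$$
for a constant $C_1\ge1$ that depends only on $N$.

If $q<4C_1$, the claimed bound is trivial for large $C$, because every error is at most 2. Otherwise take
$$\tau=\Big(\frac{4C_1}q\Big)^{\frac{N+1}{N-1}},\qquad p=\Big\lceil\frac{4C_1T}q\Big\rceil,\qquad k=\Big\lfloor\frac q{5p}\Big\rfloor.$$
Since $p\ge4C_1$, the quantity (8) is at most $q/5+q/4+q/20+q/4<q$. So the error is at most $\epsilon_k=7N\tau2^{-k}$. Finally, $p\le5C_1T/q$ gives $k\ge q^2/(25C_1T)-1$. □

Propositions 1 and 2 prove Theorem 1.

## 5 Replacing exact answers by accurate ones

Algorithm 1 never leaves a point once it has received an exact quiet answer there at the finest scale. When the good answers have inaccuracy up to $\eta>0$, the oracle can push a method away from a good point without contradicting them. One coordinate is enough for this.

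### 5.1 A slowly turning cut

**Proposition 3.** *The lower bound of Theorem 2 holds.*

*Proof.* Let $\xi\in[-1,1]$ denote the first coordinate of $x$. Put
$$m:=\min\big\{\lfloor T/(2q)\rfloor-1,\ \lfloor\eta^{-1/2}\rfloor\big\}\ge1,\qquad\kappa:=m\eta/4\le1/4.$$
For $j=0,\dots,m$, define
$$b_j:=\frac\eta4\big[m(1+\xi)+2j(1-\xi)\big].$$
These functions take values in $[0,1]$ and have slope at most $\kappa$. They satisfy $0\le b_j-b_{j-1}\le\eta$, with $b_0=\kappa(1+\xi)$ and $b_m=\kappa(3-\xi)$.

Phase $j$ consists of $2q$ calls, all answered by $b_j$. Let $\xi_j$ be a median of the first coordinates queried in phase $j$. At least $q$ of them are $\le\xi_j$, and at least $q$ are $\ge\xi_j$. The oracle stops at the end of the first phase $j$ in which one of the following occurs, and answers all remaining calls by $b_j$:

- (a) $j=0$ and $\xi_0>-1/2$;
- (b) $j\ge1$ and $\xi_j-\xi_{j-1}\ge1/m$;
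- (c) $j=m$ and $\xi_m<1/2$.

One of these must occur, because $\xi_m-\xi_0\ge1$ if (a) and (c) both fail. In each case we give two functions $f_0,f_1\in\mathcal F$ that majorize all the answers and make the run admissible.

In case (a), take $f_0=b_0$ and $f_1=\max\{b_0,-\kappa\xi\}$. The $q$ answers at points with $\xi\ge\xi_0$ are exact for both. The optimal values are $0$ and $\kappa/2$, while $f_0+f_1\ge\kappa$. So the two errors of any output sum to at least $\kappa/2$.

Case (c) is symmetric, with $f_0=b_m$ and $f_1=\max\{b_m,\kappa(2+\xi)\}$.

In case (b), take
$$f_0=b_j+\tfrac12(\xi-\xi_{j-1})_+,\qquad f_1=b_j+\tfrac12(\xi_j-\xi)_+.$$
For $f_0$, the $q$ answers of phase $j-1$ at points with $\xi\le\xi_{j-1}$ have inaccuracy at most $\eta$. For $f_1$, the $q$ answers of phase $j$ at points with $\xi\ge\xi_j$ are exact.

Let $\zeta$ be the first coordinate of the output, and let $\bar\xi=(\xi_{j-1}+\xi_j)/2$. Using $f_0^{opt}\le b_j(\xi_{j-1})$ and $f_1^{opt}\le b_j(\xi_j)$, the two errors sum to at least
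$$-2\kappa|\zeta-\bar\xi|+\frac12\Big(|\zeta-\bar\xi|+\frac1{2m}\Big)\ge\frac1{4m}\ge\frac{m\eta}4=\kappa.$$

In all cases one of the errors is at least $\kappa/4=m\eta/16$. Since $m\ge\frac16\min\{T/q,\eta^{-1/2}\}$, the bound follows. □

### 5.2 A level method that moves slowly

For the upper bound we use projections onto level sets, as in [17], with the level tied to the lower bound alone.

**Algorithm 2.** *(level method without upper bounds)*

1. **Initialization:** Choose $\epsilon>0$, and set $x_1=0$ and $t=1$.
2. **Oracle:** Call the oracle at $x_t$. Put $\Phi_t=\max\{0,a_1,\dots,a_t\}$ and $\ell_t=\min_B\Phi_t$.
3. **New candidate:** Let $x_{t+1}$ be the projection of $x_t$ onto $K_t:=\{x\in B:\Phi_t(x)\le\ell_t+\epsilon\}$. If $t=T$, output $x_{T+1}$. Otherwise increase $t$ and go to 2.

**Proposition 4.** *Put $\beta=5/\sqrt q$ and $\epsilon=\sqrt{\eta+\beta}$. If at least $q$ answers have inaccuracy at most $\eta$, the output of Algorithm 2 has error at most $6\epsilon$.*

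*Proof.* We may assume $\epsilon\le1$, so that $\eta,\beta\le\epsilon$. Call $t$ *accurate* if $E_t\le\eta$. Set
$$v_t:=\big(a_t(x_t)-\ell_t-\epsilon\big)_+\le|x_{t+1}-x_t|.$$
We use repeatedly that $|x_{t+1}-y|^2\le|x_t-y|^2-|x_{t+1}-x_t|^2$ for $y\in K_t$.

We first find an accurate index with small $v_t$. For $j\ge0$, the set $I_j:=\{t:j\epsilon\le f^{opt}-\ell_t<(j+1)\epsilon\}$ consists of consecutive indices. A minimizer of the last model in $I_j$ belongs to $K_t$ for every $t\in I_j$. Hence $\sum_{t\in I_j}v_t^2\le4$.

An accurate $t\in I_j$ has $v_t\ge(j-2)\epsilon$. If every accurate $t$ had $v_t>\beta$, we would obtain
$$q\le\frac{12}{\beta^2}+\sum_{j\ge3}\frac4{(j-2)^2\epsilon^2}<\frac{19}{\beta^2}<q.$$
So some accurate index $s$ has $v_s\le\beta$, and therefore
$$f(x_s)\le\ell_s+\epsilon+\epsilon^2.\tag{9}$$

We now show that the later iterates stay near $x_s$. Let $t^*\in[s,T]$ be the last index with $\ell_{t^*}\le\ell_s+\epsilon^2$. Let $y^*$ minimize $\Phi_{t^*}$ on $B$, and put $y:=(1-\epsilon)x_s+\epsilon y^*$. By (9) and convexity,
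$$\Phi_{t^*}(y)\le(1-\epsilon)(\ell_s+\epsilon+\epsilon^2)+\epsilon(\ell_s+\epsilon^2)=\ell_s+\epsilon.$$
Thus $y\in K_t$ for $s\le t\le t^*$, and $|x_{t^*+1}-x_s|\le2|y-x_s|\le4\epsilon$.

For $t>t^*$, (9) shows that $x_s\in K_t$, so the distance to $x_s$ no longer increases. We conclude that
$$f(x_{T+1})\le f(x_s)+4\epsilon\le f^{opt}+6\epsilon.\qquad\square$$

Propositions 3 and 4 prove Theorem 2.

## Concluding Remarks

The assumption of vanishing inaccuracy in [1] can be traded for an assumption on the good calls alone, at the price given by Theorems 1 and 2. The lower bounds apply to every deterministic method that treats the inaccuracy as unknown. They thereby quantify what is gained from accuracy certificates of the kind used in [4, 6].

The lower bounds use inexact answers that bring new cuts, as a heuristic subproblem solver does, and good answers that are placed adaptively. They do not cover a method that selects and records its own exact evaluations. In particular, they do not decide the conjecture on cutting-plane substitution at the end of [1].

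Some gaps remain. For $N=2$, the polynomial factor in Theorem 1 lies between $q^{-4}$ and $q^{-3}$. Theorem 2 is shown to be sharp only in the stated range of $q$ and $T$. Algorithm 1 computes exact barycenters and is optimal only in its use of the oracle.
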